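# On the optimality of the maximum likelihood estimator for mixtures of a kernel of VC type

Claude

*Autonomous unpublished manuscript*

**Abstract** For mixtures of any kernel of VC type with an integrable envelope, the squared Hellinger risk of the nonparametric maximum likelihood estimator is at most $R_n+(1+\overline T_n)/n$, up to logarithmic factors. Here $R_n$ is the minimax risk, and $\overline T_n$ counts the observations that separate components of one mixture can dominate. The same two quantities determine the worst-case expected log-likelihood ratio from above and from below, up to logarithmic factors and an additive constant. As applications, the estimator attains the risk $R_n+1/n$, up to logarithmic factors, for every monotone likelihood ratio family and for three classes of multivariate kernels.

**Keywords:** mixture model, maximum likelihood estimator, minimax risk, likelihood ratio, Hellinger distance

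**MSC(2020):** 62G07, 62C20, 62G20

## 1 Introduction

A kernel is a family $\mathcal K=\{p_\theta:\theta\in\Theta\}$ of probability densities with respect to a $\sigma$-finite measure $\mu$. We assume that $\Theta$ and the sample space are Borel subsets of Euclidean spaces, and that $p_\theta(x)$ is finite and jointly Borel. The suprema below are then universally measurable. Let $\mathcal P$ be the class of all mixtures $\int p_\theta\,dG(\theta)$, and let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $p_0\in\mathcal P$ and law $P_0$. With $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$, the minimax risk and the log-likelihood ratio are

$$R_n=\inf_{\tilde p}\sup_{p_0\in\mathcal P}Eh^2(\tilde p,p_0),\qquad \Lambda=\sup_{p\in\mathcal P}\sum_{j=1}^n\log\frac{p(X_j)}{p_0(X_j)}.$$

By a maximum likelihood estimator (MLE) we mean any estimator $\hat p_n\in\mathcal P$ that is positive at the observations and satisfies

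$$\sum_{j=1}^n\frac{p(X_j)}{\hat p_n(X_j)}\le n+1\qquad\text{for all }p\in\mathcal P.\tag{1}$$

An exact maximizer of the likelihood satisfies (1) with $n$ on the right [3].

The kernel $k(\theta-x)_+^{k-1}/\theta^k$ generates the $k$-monotone densities. Gao and Wellner [1] proved for it that $h(\hat p_n,p_0)=O_p(n^{-k/(2k+1)})$ when $p_0$ is bounded and compactly supported. The $L^2$ metric entropy was already known [2]. As they explain, it did not give the rate, because the theory of the MLE asks for Hellinger brackets, and they had to construct these from the special form of the kernel.

Other sharp results have also been obtained one kernel at a time. See [4–7] for Gaussian mixtures, and [8] for multivariate scale mixtures of uniform densities under conditions on how small $p_0$ can be. Van de Geer [9] obtained general upper bounds from the entropy of convex hulls, but these need not match $R_n$. For finite kernels, Compton et al. [10] found the best rate that depends only on the number of densities. Metric entropy suffices to bound $R_n$ [11], while maximum likelihood can fail to attain $R_n$ [12, 13].

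We ask what must be added to $R_n$ to obtain a rate for the MLE when the kernel is general. The answer is a combinatorial quantity. A *configuration* is a vector $q=(q_1,\dots,q_m)$ of *components* $q_i=w_ip_{\theta_i}$, where $w_i\ge0$ and $\sum w_i\le1$. Write $\bar q=\sum q_i$. The component $q_i$ *owns* a point $x$ if

$$q_i(x)>0\quad\text{and}\quad q_i(x)\ge2\Big(p_0(x)+\sum_{l\ne i}q_l(x)\Big).$$

The *isolation number* $T$ is the largest number of components of one configuration that each own an observation. A point has at most one owner, so $T\le n$. Put

$$\overline T_n=\sup_{p_0\in\mathcal P}ET,\qquad \overline\Lambda_n=\sup_{p_0\in\mathcal P}E\Lambda .$$

We assume that $\mathcal K$ is of VC type and has an integrable envelope:

**(H)** There are a measurable $F\ge\sup_\theta p_\theta$ and constants $\kappa\ge2$, $V\ge1$ such that $\int F\,d\mu\le\kappa$ and the covering numbers satisfy

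$$N\Big(\varepsilon\int F\,dQ,\ \mathcal K,\ L^1(Q)\Big)\le(\kappa/\varepsilon)^V$$

for $0<\varepsilon\le1$ and every measure $Q$ with $0<\int F\,dQ<\infty$.

Every VC-subgraph class with an integrable envelope satisfies (H) [14, Theorem 2.6.7]. No smoothness or positivity is required. Under (H) an estimator satisfying (1) exists. Indeed, the vectors $(p(X_j))_{j\le n}$ almost surely form a bounded convex set, and it suffices to come close to the point of its closure with the largest likelihood.

Write $L=\log(\kappa n)$. The letters $c,C$ denote positive constants, which are absolute except in Section 4.2. Under (H) we prove (Theorems 6 and 8) that

$$\sup_{p_0\in\mathcal P}Eh^2(\hat p_n,p_0)\le CVL\Big(R_n+L\,\frac{1+\overline T_n}{n}\Big)$$

and

$$\frac{c}{V^2L^3}\,(1+nR_n+\overline T_n)\le1+\overline\Lambda_n\le CVL^3\,(1+nR_n+\overline T_n).$$

Thus, up to logarithms, isolation is the only possible obstruction to optimality of the MLE, and it always shows in the likelihood ratio. One can use this to prove optimality without constructing brackets, and even without knowing the rate. For every monotone likelihood ratio family we obtain the risk bound $C(\log n)^3(R_n+1/n)$ with an absolute constant (Theorem 9). Theorem 10 treats multivariate kernels, including products of $k$-monotone kernels and the Epanechnikov kernel on specified compact parameter sets.

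The logarithmic factors are not optimized, and the special arguments in [1, 7] give better ones for their kernels. The general lower bound concerns $\Lambda$. For the Hellinger risk, we show by an example that the isolation term cannot be dropped (Remark 7).

The proofs rest on a lemma that removes a fixed fraction of the components of a mixture. The use of an extreme point goes back to Carathéodory's theorem and to Beck and Fiala [15], and repeated halving is familiar from [16]. The bounded criterion below is the one used for convex models in [17, 8]. Unlike [18], we do not need the MLE itself to have few components.

Given a reference density $f_0$ and a probability density $p=\bar q$, define

$$\varphi_p=\frac{p-f_0}{p+f_0},\qquad a=a^q=\frac{q}{f_0+\bar q},\qquad \Delta(p)=\int\frac{(p-f_0)^2}{p+f_0}\,d\mu .$$

Direct calculation gives

$$\int\varphi_pf_0\,d\mu=-\tfrac12\Delta(p),\qquad\int\varphi_p^2f_0\,d\mu\le\Delta(p),\qquad h^2(p,f_0)\le\Delta(p)\le2h^2(p,f_0).\tag{2}$$

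We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

**Lemma 1.** *Let $\nu_+,\nu_-$ be finite measures concentrated on $\{0<f_0<\infty\}$, and put $\Psi(p)=\int\varphi_p\,d(\nu_+-\nu_-)$. Let $p=\bar q$ be a mixture with $m\ge16$ components. Suppose that*

$$\int\langle u,a\rangle^2d\nu_+\le K|u|^2/m$$

*for all $u$ in a subspace of $\mathbb R^m$ of dimension at least $m/4$. Then some mixture $p'$ of at most $15m/16$ of the same densities satisfies $\Psi(p')\ge\Psi(p)-2K$.*

*Proof.* Let $a_0=f_0/(f_0+p)$. Impose on the subspace the two conditions

$$\langle u,w\rangle=0,\qquad\int a_0\langle u,a\rangle\,d(\nu_+-\nu_-)=0.$$

This leaves a subspace $U$ of dimension at least $m/8$. An extreme point $u$ of $U\cap[-1,1]^m$ has at least $\dim U$ coordinates equal to $\pm1$. Changing the sign of $u$ if necessary, we may assume that at least $m/16$ of them equal $-1$. Then $p'=\sum(1+u_i)q_i$ is a mixture of the required size.

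With $z=\langle u,a\rangle$ we have $1+z=(f_0+p')/(f_0+p)\ge a_0$ and

$$\varphi_{p'}-\varphi_p=2a_0z-\frac{2a_0z^2}{1+z}\in[\,2a_0z-2z^2,\ 2a_0z\,].$$

Integrate the lower bound against $\nu_+$ and the upper bound against $\nu_-$. The linear terms cancel, and $|u|^2\le m$. ∎

## 2 Under Hellinger loss

### 2.1 A spectral dimension

For a configuration $q$, let

$$\Gamma_q=\int\frac{qq^{\top}}{\bar q}\,d\mu .$$

For equal weights this is a multiple of the overlap matrix used by Han and Niles-Weed [19] in a different problem. Define

$$D=1+\sup_q\sum_i\min\{1,n\lambda_i(\Gamma_q)\},$$

where the $\lambda_i$ are the eigenvalues. In this supremum we allow components $w_if_i$ with arbitrary $f_i\in\mathcal P$, so that $D$ depends only on $\mathcal P$ and $n$. Since $\operatorname{tr}\Gamma_q\le1$, we have $D\le2n$.

For every reference density,

$$\int aa^\top f_0\,d\mu\preceq\Gamma_q.\tag{3}$$

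If $m\ge16D$, fewer than $m/2$ eigenvalues of $n\Gamma_q$ exceed $2D/m$. Hence

$$n\,u^\top\Gamma_qu\le2D|u|^2/m\quad\text{on a subspace of dimension at least }m/2.\tag{4}$$

**Lemma 2.** *For every kernel, $D\le C(1+nR_n)$ and $D\le C(1+\overline\Lambda_n)$.*

*Proof.* Rescaling the weights to have sum one only increases $\Gamma_q$, so suppose that $p=\bar q$ is a probability density. Put $s=q/p-w$ and

$$\Sigma=\int ss^\top p\,d\mu=\Gamma_q-ww^\top,\qquad\tau=\operatorname{tr}\,n\Sigma(I+n\Sigma)^{-1}.$$

By interlacing, $\sum_i\min\{1,n\lambda_i(\Gamma_q)\}\le1+2\tau$.

For $u\in[-1/4,1/4]^m$, the density

$$f_u=p(1+\langle u,s\rangle)=\sum_i(1+u_i-\langle u,w\rangle)q_i$$

belongs to $\mathcal P$ and lies between $p/2$ and $3p/2$. Its Fisher information is at most $2\Sigma$. Give $u$ the prior density proportional to $\prod\cos^2(2\pi u_i)$, whose Fisher information is $16\pi^2I$. Let $S_n$ be the posterior covariance matrix. The matrix form of the van Trees inequality [20] bounds $ES_n$ below by the inverse of the sum of the expected sample information and the prior information. Thus

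$$ES_n\succeq(2n\Sigma+16\pi^2I)^{-1}.\tag{5}$$

Let $u'$ be a posterior draw, conditionally independent of $u$ given the data. We have $h^2(f_u,f_{u'})\ge(u-u')^\top\Sigma(u-u')/6$. The triangle inequality through an arbitrary estimator now gives

$$4R_n\ge Eh^2(f_u,f_{u'})\ge\tfrac13\operatorname{tr}(\Sigma\,ES_n)\ge c\tau/n.$$

For the second assertion, use the competitor $(f_u+f_{u'})/2$ in $\Lambda$. For $x,y\in[1/2,3/2]$,

$$\log\tfrac{x+y}2-\tfrac12\log(xy)\ge(x-y)^2/18.$$

Since $u$ and $u'$ are exchangeable given the data, it follows that

$$\overline\Lambda_n\ge\frac n{18}E\langle u-u',s(X_n)\rangle^2=\frac n9E\,s(X_n)^\top S_n\,s(X_n).$$

The last observation multiplies the posterior density by at least $1/3$, so $S_n\succeq S_{n-1}/3$. Its conditional density given the other observations is at least $p/2$. By (5) for $n-1$ observations,

$$\overline\Lambda_n\ge\frac n{54}\operatorname{tr}(\Sigma\,ES_{n-1})\ge c\tau.\qquad∎$$

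### 2.2 A uniform inequality

In this subsection $f_0=p_0$. The sum in the next lemma is a total sensitivity in the sense of Langberg and Schulman [21].

**Lemma 3.** *Almost surely, every configuration satisfies*

$$\sum_i\max_ja_i(X_j)\le40T+16.$$

*Proof.* Let $b_i=\max_ja_i(X_j)$ be attained at the observation $Y_i$, and put $g=p_0+\bar q$. The indices with $b_i\le16w_i$ contribute at most $16$, and we discard them. Keep each remaining component independently with probability $b_i/16$, and multiply it by $4/b_i$ if it is kept.

Suppose that $i$ is kept. Its new weight is below $1/4$, and its new value at $Y_i$ is $4g(Y_i)$. The other kept components have expected total weight at most $1/4$, and expected total value at $Y_i$ at most $g(Y_i)/4$. With probability at least $1-\frac13-\frac14=\frac5{12}$, these totals are at most $3/4$ and $g(Y_i)$ respectively. In that case the kept components form a configuration in which $i$ owns $Y_i$. Taking expectations gives $T\ge\frac5{12}\sum b_i/16$, where the sum is over the remaining indices. ∎

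We also need a standard deviation bound. We include a proof by offset symmetrization (compare [22]).

**Lemma 4.** *Let $\mathcal F$ be a Borel-parametrized class of functions with values in $[-1,1]$. Suppose that $N(1/n,\mathcal F,L^1(Q))\le e^H$ for every finitely supported probability measure $Q$. With probability at least $1-n^{-3}$,*

$$\Big|\sum_jf(X_j)-nP_0f\Big|\le\frac n4P_0f^2+C(H+\log n)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Put $\eta=1/12$ and

$$W=\sup_g\sum_j\big[g(X_j)-P_0g-\eta g^2(X_j)-\eta P_0g^2\big],$$

where $g$ ranges over $f$, $-f$ and $f^2$ for $f\in\mathcal F$. Introduce an independent sample $X_j'$ and independent signs $\epsilon_j$. By Jensen's inequality and symmetry,

$$Ee^{\eta W}\le E\sup_g\exp\sum_j\Big[\eta\epsilon_j\big(g(X_j)-g(X_j'))-\eta^2\big(g^2(X_j)+g^2(X_j')\big)\Big].$$

For fixed $g$ and fixed samples, the exponential has expectation at most one. The functions $g$ have a $2/n$-net of size $3e^H$ for the empirical measure of the $2n$ points, and passing to this net changes the exponent by at most one. Hence $W\le C(H+\log n)$ with probability at least $1-n^{-3}$.

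On this event, the choice $g=f^2$ gives $\sum f^2(X_j)\le2nP_0f^2+C(H+\log n)$. The choices $g=\pm f$ then give the assertion. ∎

**Proposition 5.** *Assume* (H). *With probability at least $1-Cn^{-2}$, both of the following hold.*

(i) *For every $p\in\mathcal P$,*

$$\sum_j\varphi_p(X_j)+\frac n4\Delta(p)\le Z:=CVL\big(D+L(1+T)\big).$$

(ii) *For every mixture $p$ with at most $n+1$ components,*

$$\sum_j\varphi_p(X_j)\ge-n\Delta(p)-CVLD.$$

*Proof.* Put $B=\kappa n^3$ and $\Omega=\{0<p_0<\infty,\ F\le Bp_0\}$. Then $P_0(\Omega^c)\le n^{-3}$, and we work on the event that all observations lie in $\Omega$.

*Step 1: mixtures with few components.* For $m\le32n$, let $\mathcal A_m$ consist of the functions $a^q1_\Omega$, where $q$ has $m$ components. For a probability measure $Q$, give this class the distance $\int|a-a'|_1dQ$.

Applied to the measure $1_\Omega\,dQ/p_0$, assumption (H) gives an $\varepsilon B$-net of size $(\kappa/\varepsilon)^V$ for the functions $1_\Omega p_\theta/p_0$. Round the weights to multiples of $\varepsilon$, and note that $r\mapsto r/(1+|r|_1)$ is $2$-Lipschitz in $\ell^1$ on $\mathbb R_+^m$. Taking $\varepsilon=c/(Bn^3)$, we find that for every $Q$,

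$$\mathcal A_m\text{ contains a net of radius }1/(64n^2)\text{ and size at most }e^{CmVL}.\tag{6}$$

Since $\varphi_p=2|a|_1-1$, Lemma 4 applies to the functions $\varphi_p1_\Omega$. By (2), with probability at least $1-n^{-3}$,

$$\Big|\sum_j\varphi_p(X_j)+\frac n2\Delta(p)\Big|\le\frac n4\Delta(p)+CVLD\tag{7}$$

for all mixtures $p$ with at most $16D$ components.

*Step 2: proof of* (ii). Apply Lemma 1 with $\nu_+=2nP_0$ and $\nu_-=\sum\delta_{X_j}$, so that $\Psi(p)=-n\Delta(p)-\sum\varphi_p(X_j)$. By (3) and (4), we may take $K=4D$ as long as there are more than $16D$ components. After at most $C\log n$ applications we reach a mixture to which (7) applies, and for it $\Psi\le CVLD$. This proves (ii).

*Step 3: an empirical version of* (4). Let $16D<m\le32n$, and fix the net (6) for $Q=P_0$. For $a'$ in this net, let $U(a')$ be spanned by the eigenvectors of $nP_0a'a'^\top$ with eigenvalues below one. By (3), its codimension is at most $D\le m/16$, and the sum of those eigenvalues is at most $D$.

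For $J\subset\{1,\dots,m\}$, let $\Pi_{a',J}$ be the orthogonal projection onto $U(a')\cap\mathbb R^J$. There are at most $e^{CmVL}$ such projections, and they do not depend on the data. By (6), Lemma 4 applies with $H=CmVL$ to the class of all functions

$$\min\Big\{1,\frac ml\,|\Pi_{a',J}\,a|^2\Big\},\qquad a\in\mathcal A_m,\quad l=1,\dots,m.\tag{8}$$

Assume that its conclusion holds for all these $m$. This excludes an event of probability at most $32n^{-2}$.

Now take any $a\in\mathcal A_m$, and let $a'$ be the closest net point. Put $\sigma=40T+16$ and $l=\min\{m,2\sigma\}$. By Lemma 3, there is a set $J$ of at least $m/2$ indices such that $a_i(X_j)\le l/m$ for all $i\in J$ and all $j$. The projection $\Pi=\Pi_{a',J}$ has rank at least $7m/16$, and it satisfies

$$nP_0|\Pi a|^2\le D+2,\qquad|\Pi a(X_j)|^2\le\sum_{i\in J}a_i(X_j)^2\le l/m.$$

Thus the truncation in (8) has no effect at the observations. Lemma 4 yields

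$$\sum_j|\Pi a(X_j)|^2\le2(D+2)+\frac lm\,CmVL\le K_0:=C\big(D+VL(1+T)\big).$$

The left side is the trace of the quadratic form $\sum_j\langle u,a(X_j)\rangle^2$ on the range of $\Pi$. At most $m/8$ eigenvalues of this form exceed $8K_0/m$. Therefore

$$\sum_j\langle u,a(X_j)\rangle^2\le8K_0|u|^2/m\quad\text{on a subspace of dimension at least }m/4.\tag{9}$$

*Step 4: proof of* (i). Apply Lemma 1 to a finite mixture, with $\nu_+=\sum\delta_{X_j}$ and $\nu_-=nP_0/2$. Then $\Psi$ is the left side of (i).

While $m>32n$, we can take $K=0$ by using the subspace orthogonal to all the $a(X_j)$. After that we use (9) at most $C\log n$ times, until at most $16D$ components remain. By (7),

$$\Psi(p)\le CVLD+CK_0\log n\le Z.$$

For a general mixture, replace $G$ by the empirical distributions of independent draws from $G$. The resulting densities converge almost surely at each $X_j$. They also converge in $L^1(\mu)$, by the theorems of Fubini and Scheffé. The inequality passes to the limit. ∎

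### 2.3 The risk bound

Write $\varphi=\varphi_{\hat p_n}$. Since $p_0/\hat p_n=(1-\varphi)/(1+\varphi)\ge1-2\varphi+\varphi^2$, condition (1) implies

$$\sum_j\varphi^2(X_j)\le1+2\sum_j\varphi(X_j).\tag{10}$$

In particular $\sum\varphi(X_j)\ge-1/2$. Proposition 5(i), together with (2) and $h^2\le2$, gives

$$nEh^2(\hat p_n,p_0)\le CVL\big(D+L(1+ET)\big).\tag{11}$$

With Lemma 2, this proves our first main result.

**Theorem 6.** *If $\mathcal K$ satisfies* (H), *then for every $p_0\in\mathcal P$ and every MLE,*

$$Eh^2(\hat p_n,p_0)\le CVL\Big(R_n+L\,\frac{1+ET}{n}\Big).$$

By the Le Cam–Birgé bound [11], $R_n\le C\inf_\varepsilon\{\varepsilon^2+n^{-1}(1+\log N(\varepsilon,\mathcal P,h))\}$. So once $T$ is controlled, Hellinger metric entropy gives a rate for the MLE without brackets.

**Remark 7.** *The isolation term cannot be omitted.* Let $1\le t\le n/4$, and divide $[0,1]$ into $n^2$ equal intervals $I_l$. Take the kernel consisting of $p_*=1_{[0,1]}$ and the densities

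$$p_l=\Big(1-\frac tn-\frac{2t}{n^2}\Big)1_{[0,1]}+2t\,1_{I_l}+\frac tn1_{(1,2]}.$$

It satisfies (H) with $V=1$ and $\kappa=n^2+1$. Every mixture is within $L^1$ distance $1/n$ of its histogram on the two cells $[0,1]$ and $(1,2]$, so $R_n\le C/n$. An owner of a point of $[0,1]$ has weight at least $1/(2t+1)$, and at most one component owns points of $(1,2]$. Hence $\overline T_n\le2t+2$.

Let $p_0=p_*$ and $X_j\in I_{l(j)}$. The mixture $n^{-1}\sum_jp_{l(j)}$ exceeds $p_*$ at every observation, so an exact maximizer gives no weight to $p_*$. It therefore puts mass $t/n$ on $(1,2]$, and $h^2(\hat p_n,p_0)\ge t/n$ almost surely.

## 3 The likelihood ratio

In this section we show that both terms of Theorem 6 are present in the likelihood ratio for every kernel satisfying (H).

**Theorem 8.** *If $\mathcal K$ satisfies* (H), *then*

$$\frac{c}{V^2L^3}\,(1+nR_n+\overline T_n)\le1+\overline\Lambda_n\le CVL^3\,(1+nR_n+\overline T_n).$$

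*In particular, for a fixed kernel, $\overline\Lambda_n/(1+nR_n)$ grows at most like a power of $\log n$ if and only if $\overline T_n/(1+nR_n)$ does.*

*Proof.* We begin with the upper bound. By (1), $\Lambda\le1+\sum\log(\hat p_n/p_0)(X_j)$. On $\Omega$ we have $\hat p_n/p_0\le B$. Considering the cases $\varphi\le1/2$ and $\varphi>1/2$ separately, we get

$$\log(\hat p_n/p_0)=\log\frac{1+\varphi}{1-\varphi}\le2\varphi+CL\varphi^2\quad\text{on }\Omega.$$

By (10) and Proposition 5(i), $\Lambda\le CLZ$ outside an event of probability $Cn^{-2}$. On that event we use $\Lambda\le\sum\log(F/p_0)(X_j)$. This sum has $L^2$ norm at most $CnL$, because $F\ge p_0$ and $P_0(F/p_0)\le\kappa$. So the exceptional event contributes at most $CL$ to $E\Lambda$. Lemma 2 completes the upper bound.

For the lower bound it suffices to prove

$$\overline T_n\le C\overline\Lambda_n+CVLD.\tag{12}$$

Indeed, Lemma 2 then gives $\overline T_n\le CVL(1+\overline\Lambda_n)$, and (11) gives $nR_n\le CV^2L^3(1+\overline\Lambda_n)$.

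Fix $p_0\in\mathcal P$. A configuration with many owners may be far from $p_0$ and have a small likelihood. We will find another true density that is close to such configurations.

*Step 1: a net.* Let $\mathcal P'$ consist of the mixtures of at most $n+1$ members of $\mathcal K\cup\{p_0\}$. This enlarged kernel has the same $\mathcal P$ and $D$, and it satisfies (H) with $2\kappa$.

For $p\in\mathcal P'$, apply Lemma 1 repeatedly with $f_0=p$, $d\nu_+=np\,d\mu$ and $\nu_-=0$. By (2)–(4), we obtain a mixture $p'$ with at most $16D$ components and $nh^2(p,p')\le CLD$. By (H) with $Q=\mu$, such mixtures have an $L^1(\mu)$-net of radius $1/n$ and size $e^{CVLD}$. Thus there are a finite set $\mathcal N\subset\mathcal P$ and an absolute constant $C_1$ such that

$$\log|\mathcal N|\le CVLD,\qquad\min_{g\in\mathcal N}nh^2(p,g)\le C_1LD\quad\text{for all }p\in\mathcal P'.$$

*Step 2: choice of the true density.* For a configuration $q$, put $p^q=\bar q+(1-\sum w_i)p_0$. For $g\in\mathcal N$, define $T_g$ like $T$, using only configurations with at most $n$ components and $nh^2(p^q,g)\le C_1LD$. Ownership is always defined relative to $p_0$. Deleting the components that own no observation preserves ownership, so $T=\max_gT_g$.

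Consider the property of a subsample that its points are owned by distinct components of one such configuration. It is inherited by smaller subsamples, and $T_g$ is the largest size of a subsample that has it. For any statistic of this form, Boucheron, Lugosi and Massart [23] proved that $\log Ee^{T_g}\le(e-1)ET_g$. Hence

$$ET\le\log\sum_gEe^{T_g}\le2\max_gET_g+CVLD.$$

Choose a maximizing $g$, and put $p_1=(p_0+g)/2\in\mathcal P$. A sample from $p_1$ is obtained by replacing each observation from $p_0$, independently with probability $1/2$, by a draw from $g$. By heredity, $E_{p_1}T_g\ge E_{p_0}T_g/2$. Therefore

$$E_{p_0}T\le4E_{p_1}T_g+CVLD.\tag{13}$$

*Step 3: owners give likelihood.* Now sample from $p_1$, and use $f_0=p_1$ in $\varphi$ and $\Delta$. Suppose that $t=T_g\ge16D$. Let $q$ attain $T_g$, with owners $q_1,\dots,q_t$.

Apply (4) to these $t$ components, impose $\sum_{i\le t}u_iw_i=0$, and take an extreme point $u$ of the resulting section of $[-1,1]^t$. At least $t/4$ of its coordinates equal $\pm1$. The function $v=\sum_{i\le t}u_iq_i$ satisfies $n\int v^2/p^q\,d\mu\le2D$. The densities

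$$f_\pm=\tfrac12(p_0+p^q\pm v)$$

belong to $\mathcal P'$. By the triangle inequality and the convexity of $h^2$, they satisfy $n\Delta(f_\pm)\le CLD$.

At an observation owned by a component with $|u_i|=1$, we have $|f_+-f_-|\ge q_i/2$ and $f_\pm\le3q_i/2$. So the smaller of the two values is at most $2/3$ of the larger. Since $(9/11)^2>2/3$, one of $|\varphi_{f_+}|$ and $|\varphi_{f_-}|$ is at least $1/10$ there. Consequently one of the two densities, say $f$, satisfies $\sum_j\varphi_f^2(X_j)\ge t/800$.

Use $(f+p_1)/2$ as a competitor in $\Lambda$, and apply Proposition 5(ii) to the enlarged kernel and the true density $p_1$. Outside an event of probability $Cn^{-2}$,

$$\Lambda\ge-\sum_j\log(1-\varphi_f(X_j))\ge\sum_j\Big(\varphi_f+\frac18\varphi_f^2\Big)(X_j)\ge cT_g-CVLD.$$

The resulting bound also holds when $T_g<16D$, because $\Lambda\ge0$. Since $T_g\le n$, we get $E_{p_1}\Lambda\ge cE_{p_1}T_g-CVLD$. With (13), this proves (12). ∎

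## 4 Optimal rates of convergence for the maximum likelihood estimator

### 4.1 Monotone likelihood ratio families

A kernel with real $x$ and $\theta$ has a monotone likelihood ratio if

$$p_\theta(x)p_{\theta'}(x')\ge p_\theta(x')p_{\theta'}(x)\qquad\text{for }\theta\le\theta',\ x\le x'.\tag{14}$$

Examples are the one-parameter natural exponential families, the translates of any log-concave density on the line, and the $k$-monotone kernels for all real $k\ge1$. The parameter may be restricted to any Borel set.

**Theorem 9.** *There is an absolute constant $C$ such that, for every kernel satisfying* (14), *every $n\ge2$ and every MLE,*

$$\sup_{p_0\in\mathcal P}Eh^2(\hat p_n,p_0)\le C(\log n)^3\Big(R_n+\frac1n\Big).$$

*Proof.* Let $M\le\infty$ be the largest number of members of $\mathcal K$ with mutual total variation distances greater than $1/8$. We first show that

$$D\ge\min\{M,n\}/256.\tag{15}$$

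Choose $m=\min\{M,n\}$ such members $f_1,\dots,f_m$, in increasing order of the parameter, with laws $P_1,\dots,P_m$. Let $\tau_i$ be a randomized indicator of a left half-line with $P_i\tau_i=1/2$. By (14) and the Neyman–Pearson lemma, it minimizes $P_{i+1}\tau$ among tests with $P_i\tau=1/2$. Comparison with the test $\frac12+\frac12(1_A-P_i(A))$, where $A=\{f_i>f_{i+1}\}$, gives $P_{i+1}\tau_i\le\frac12-\frac1{16}$.

It follows that $\tau_1\le\dots\le\tau_m$. With $\tau_0=0$,

$$\int\max_if_i\,d\mu\ge\sum_iP_i(\tau_i-\tau_{i-1})\ge m/16.$$

For $q_i=f_i/m$, the Cauchy–Schwarz inequality shows that $\operatorname{tr}\Gamma_q\ge1/256$ and $\Gamma_q\preceq I/m$. Thus $D\ge m\operatorname{tr}\Gamma_q$, which proves (15). If $M\ge n$, the theorem follows from Lemma 2 and $h^2\le2$. Assume from now on that $M<n$.

Cover $\mathcal K$ by $M$ sets of total variation diameter at most $1/4$. Let $\theta_-\le\theta\le\theta_+$ be parameters in one of these sets. Integrating (14) gives

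$$p_\theta(x)P_{\theta_-}[x,\infty)\le p_{\theta_-}(x),\qquad p_\theta(x)P_{\theta_+}(-\infty,x)\le p_{\theta_+}(x).$$

The two probabilities have sum at least $3/4$, so

$$p_\theta\le\tfrac43(p_{\theta_-}+p_{\theta_+}).\tag{16}$$

Let $\theta_-$ and $\theta_+$ run through sequences that exhaust the set at its two ends. By Fatou's lemma, the set has an envelope with integral at most $8/3$. So $\mathcal K$ has an envelope $F$ with integral at most $3M$.

By (14), the difference of two members of $\mathcal K$ cannot have the strict signs $+,-,+$ at three increasing points. Their subgraphs therefore shatter no three points. Hence (H) holds with $V\le C$ and $\kappa\le Cn$.

When all observations lie in the set $\Omega$ from the proof of Proposition 5, every owner has weight at least $2/B$. Group the owners by the covering set, and by weight within a factor $5/4$. There are at most $CM\log n$ groups. If a group had three members, then by (16) the middle one would be everywhere at most $5/3$ times the sum of the other two, and it could own no point. Thus $\overline T_n\le CM\log n$. Theorem 6, (15) and Lemma 2 finish the proof. ∎

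### 4.2 Multivariate kernels

In several dimensions the isolation number can grow like a power of $n$, and it must be compared with $nR_n$. The comparisons below use only the size of the kernel up to constant factors.

We write $f\asymp g$ if $cg\le f\le Cg$, and we interpret $t_+^0$ as $1\{t\ge0\}$. Constants may now depend on the kernel.

**Theorem 10.** *Let $d\ge2$ and $\alpha\ge0$. Let $\mathcal K$ be a kernel of Lebesgue densities in $\mathbb R^d$ that satisfies* (H) *and one of the following conditions.*

(a) *$\mathcal K$ is a finite union of families within each of which $p_\theta\asymp p_{\theta'}$ uniformly.*

(b) *$\Theta=[1,2]^d$, the sample space is $(0,\infty)^d$, and $p_\theta(x)\asymp\prod_{r=1}^d(\theta_r-x_r)_+^\alpha$.*

(c) *$\Theta$ is the closed unit ball, and $p_\theta(x)\asymp(1-|x-\theta|^2)_+^\alpha$.*

*Then every MLE satisfies*

$$\sup_{p_0\in\mathcal P}Eh^2(\hat p_n,p_0)\le C(\log n)^{d+4}\Big(R_n+\frac1n\Big).$$

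Case (a) contains the translates, over a bounded set, of any density with a Lipschitz logarithm. Case (b) with $\alpha=k-1$ contains the products of $k$-monotone kernels. Case (c) contains the uniform density on a ball and the Epanechnikov kernel.

*Proof.* In case (a), suppose that one of the families supplies $t$ owners. The lightest of them is everywhere at most $C$ times each of the others, so $2(t-1)\le C$. Hence $T\le C$, and Theorem 6 applies.

Put $\beta=(d-1)/(2d-1+\alpha d)$ in case (b), and $\beta=(d-1)/(2d+2\alpha)$ in case (c). By Theorem 6 and Lemma 2, it suffices to prove

$$D\ge cn^\beta,\qquad\overline T_n\le Cn^\beta(\log n)^{d+2}.\tag{17}$$

*The lower bound for $D$.* Suppose that each of $m$ components has mass at least $c/n$ on a set where the others vanish. Then $n\Gamma_q\succeq cI$, and $D\ge cm$. We use equal weights.

In case (b), let $s=\lceil n^{1/(2d-1+\alpha d)}\rceil$. Take the parameters $\theta=(1,\dots,1)+z/s$, where $z$ has nonnegative integer coordinates with sum $s$. There are $m\asymp s^{d-1}\asymp n^\beta$ of them. The cube $\prod_r(\theta_r-1/s,\theta_r)$ meets no other support, and it carries mass at least $cs^{-d(\alpha+1)}/m\ge c/n$.

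In case (c), let $\rho=n^{-1/(2d+2\alpha)}$. Take $m\asymp\rho^{1-d}=n^\beta$ unit vectors $\theta_i$ with mutual distances at least $\rho$. For a unit vector $\omega$,

$$1-|s\omega-\theta_i|^2=s\big(2-s-|\omega-\theta_i|^2\big).$$

So the set of points $s\omega$ with $|\omega-\theta_i|\le\rho/4$ and $\rho^2/8\le2-s\le\rho^2/4$ meets no other support. It carries mass at least $c\rho^{2\alpha+d+1}/m\ge c/n$.

*Grouping the owners.* Since $T\le n$, we may ignore events of probability $O(1/n)$. The densities are supported in a fixed bounded set, so we may assume that $p_0(X_j)\ge n^{-3}$ for all $j$.

Let $q_i$ own the observation $Y_i$. Its *gaps* are the $d$ numbers $\theta_{ir}-Y_{ir}$ in case (b), and the single number $1-|Y_i-\theta_i|^2$ in case (c). Its weight is at least $n^{-C}$, and so are its gaps if $\alpha>0$. We can therefore divide the owners into at most $C(\log n)^{d+1}$ groups such that, within a group, the weights lie in one dyadic interval $[w,2w)$ and, if $\alpha>0$, the $r$th gaps lie in one dyadic interval $[\delta_r,2\delta_r)$.

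Consider a group of $t$ owners. Put $y=w\prod_r\delta_r^\alpha$, with $y=w$ if $\alpha=0$. Then

$$t\le1/w,\qquad q_i(Y_i)\asymp y,\qquad p_0(Y_i)\le Cy.$$

By ownership, for each fixed $c>0$ and each member $i$ of the group,

$$q_l(Y_i)\ge cy\quad\text{for at most }C\text{ indices }l.\tag{18}$$

*Case* (b). Divide $(0,2]^d$ into $s^d$ equal half-open cubes, where $s=\lceil(ny)^{1/d}\rceil$. In each cube, the expected number of observations with $p_0\le Cy$ is bounded. By the binomial tail bound, we may assume that these numbers are at most $C\log n$, for all cubes and all the possible values of $y$.

The cubes form at most $ds^{d-1}$ chains in the direction $(1,\dots,1)$. If $Y_l$ lies in a later cube of a chain than $Y_i$, then $q_l(Y_i)\ge cy$. Applying (18) in the first occupied cube of each chain gives

$$t\le C(1+ny)^{(d-1)/d}\log n.\tag{19}$$

If $\alpha>0$, suppose that $\delta_1$ is the smallest of the $\delta_r$. Cover $(0,2]^d$ by tubes parallel to the first axis, with sides $\delta_r/2$ for $r\ge2$. In a tube, let $Y_i$ have the smallest first coordinate. Then $q_l(Y_i)\ge cy$ for every $Y_l$ in that tube. By (18),

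$$t\le C\prod_{r\ge2}\delta_r^{-1}\le C\Big(\prod_r\delta_r\Big)^{-(d-1)/d}.$$

Thus $y\le Ct^{-1-\alpha d/(d-1)}$, and this also holds when $\alpha=0$. Substitution in (19) gives $t\le Cn^\beta\log n$.

*Case* (c). Write $\delta$ for $\delta_1$, and put $\delta=0$ if $\alpha=0$. Split each group into boundedly many groups, in each of which the $\theta_i$ lie within $1/4$ of a point from a fixed finite set. Take that point as the origin. If some $|Y_i|\le1/2$, then (18) gives $t\le C$. So assume that $1/2\le|Y_i|\le5/4$ for all $i$.

Let $B_i=\{x:1-|x-\theta_i|^2\ge\delta/8\}$. By (18), each $Y_i$ lies in at most $C$ of these balls. A directed graph with bounded out-degree has an independent set of proportional size. We may therefore keep $ct$ owners such that $Y_l\notin B_i$ whenever $l\ne i$.

The inversion $x^*=x/|x|^2$ maps the complement of $B_i$, together with infinity, onto an open ball. This ball contains all the $Y_l^*$ with $l\ne i$. The point $Y_i^*$ lies outside it, at distance at least $c\delta$. So the points $Y_i^*$ are in convex position.

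Bárány [24] proved that $r$ independent uniform points in a convex body in $\mathbb R^d$ are in convex position with probability at most $(Cr^{-2/(d-1)})^r$. On the event $\{p_0(X_j)\le Cy,\ 1/2\le|X_j|\le5/4\}$, the point $X_j^*$ has a sub-probability density bounded by $Cy$ on the ball of radius $2$. The probability that some $r$ such points are in convex position is therefore at most

$$\binom nr\big(Cy\,r^{-2/(d-1)}\big)^r\le\big(Cny\,r^{-(d+1)/(d-1)}\big)^r.$$

Hence we may assume that, for all groups,

$$t\le C(ny)^{(d-1)/(d+1)}+C\log n.\tag{20}$$

If $\alpha>0$, we use an argument of Dudley [25]. Choose unit vectors $v_i$ with $\langle v_i,Y_i^*-Y_l^*\rangle\ge c\delta$ for all $l\ne i$. The points $Y_i^*+v_i$ have mutual distances at least $c\sqrt\delta$. They lie on the boundary of the unit neighbourhood of the convex hull of the $Y_l^*$, which is a convex body of bounded diameter. So $t\le C\delta^{-(d-1)/2}$.

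Thus $y\le Ct^{-1-2\alpha/(d-1)}$, and this also holds when $\alpha=0$. Substitution in (20) gives $t\le Cn^\beta\log n$.

In both cases, summing over the groups proves (17). ∎

## References

1. Gao F, Wellner J A. On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci China Ser A*, **52**: 1525–1538 (2009)
2. Gao F. Entropy estimate for $k$-monotone functions via small ball probability of integrated Brownian motion. *Electron Commun Probab*, **13**: 121–130 (2008)
3. Lindsay B G. The geometry of mixture likelihoods: a general theory. *Ann Statist*, **11**: 86–94 (1983)
4. Ghosal S, van der Vaart A W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann Statist*, **29**: 1233–1263 (2001)
5. Zhang C-H. Generalized maximum likelihood estimation of normal mixture densities. *Statist Sinica*, **19**: 1297–1318 (2009)
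6. Ma Y, Wu Y, Yang P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913 (2024)
7. Wang X, Li Z. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728 (2026)
8. Kim A K H, Kur G, Guntuboyina A. Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251 (2024)
9. van de Geer S. Rates of convergence for the maximum likelihood estimator in mixture models. *J Nonparametr Statist*, **6**: 293–310 (1996)
10. Compton S, Lugosi G, Mourtada J, Qian J, Zhivotovskiy N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026)
11. Birgé L. Approximation dans les espaces métriques et théorie de l'estimation. *Z Wahrsch Verw Gebiete*, **65**: 181–237 (1983)
12. Birgé L, Massart P. Rates of convergence for minimum contrast estimators. *Probab Theory Related Fields*, **97**: 113–150 (1993)
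13. Baraud Y, Birgé L. Rho-estimators revisited: general theory and applications. *Ann Statist*, **46**: 3767–3804 (2018)
14. van der Vaart A W, Wellner J A. Weak Convergence and Empirical Processes. New York: Springer, 1996
15. Beck J, Fiala T. "Integer-making" theorems. *Discrete Appl Math*, **3**: 1–8 (1981)
16. Talagrand M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc Amer Math Soc*, **108**: 363–369 (1990)
17. van de Geer S. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann Statist*, **21**: 14–44 (1993)
18. Polyanskiy Y, Wu Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020)
19. Han Y, Niles-Weed J. Approximate independence of permutation mixtures. arXiv:2408.09341 (2024)
20. Van Trees H L. Detection, Estimation, and Modulation Theory, Part I. New York: Wiley, 1968
21. Langberg M, Schulman L J. Universal $\varepsilon$-approximators for integrals. *Proc 21st ACM–SIAM Symposium on Discrete Algorithms*, 598–607 (2010)
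22. Liang T, Rakhlin A, Sridharan K. Learning with square loss: localization through offset Rademacher complexity. *Proc 28th Conference on Learning Theory*, 1260–1285 (2015)
23. Boucheron S, Lugosi G, Massart P. A sharp concentration inequality with applications. *Random Structures Algorithms*, **16**: 277–292 (2000)
24. Bárány I. A note on Sylvester's four-point problem. *Studia Sci Math Hungar*, **38**: 73–77 (2001)
25. Dudley R M. Metric entropy of some classes of sets with differentiable boundaries. *J Approx Theory*, **10**: 227–236 (1974)
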